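\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Exact conditions for the robust stability of a linear system with Duhem hysteresis nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the positive feedback loop formed by a minimal, strictly proper, single-input single-output linear plant, a constant offset and a Duhem operator whose two slope functions are locally Lipschitz and obey a one-sided growth bound. A plant is called damped if it satisfies a strict negative imaginary condition that includes zero frequency. We prove that all bounded trajectories converge, for all damped plants and all offsets, if and only if the difference of the slopes never passes from positive to negative along an ascending branch. Each bounded trajectory then has finite length and tends to a single equilibrium. For such an operator with a strict anhysteresis function, we give a necessary and sufficient condition for boundedness that is uniform over the stable damped plants with a given bound on the DC gain. No other plant gives convergence with all the operators that meet our conditions, memoryless ones included. These results contain the counterclockwise stability theorem of Ouyang and Jayawardhana.
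\end{abstract}

\section{Introduction}
Piezoelectric actuators, magnetic cores and frictional contacts respond to an input in a way that depends on its history. The Duhem model describes this memory by two slope functions, $f_1$ for increasing and $f_2$ for decreasing inputs \cite{BS,Ikh}. Its loops may be counterclockwise (CCW) or clockwise (CW), and their orientation determines which sign of feedback removes energy \cite{Ang,POB}.

For an operator $\Phi$ with input $v$ and output $\gamma$, the CCW property is certified by a function $H\ge0$ with
\begin{equation}\label{ccw}
\ddt H(\gamma,v)\le v\dot\gamma .
\end{equation}
Jayawardhana, Ouyang and Andrieu \cite{JOA} constructed such a function under sufficient conditions involving the anhysteresis function $f_{an}$, on whose graph $f_1=f_2$. The CW case is treated in \cite{OAJ}, and the extremal storage functions of backlash are computed in \cite{KJS}.

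Ouyang and Jayawardhana \cite{OJ} applied \eqref{ccw} to a loop with a linear plant $\bP=(A,B,C)$ having transfer function $G$; see also \cite{OJ14}. Their main result, \cite[Theorem 4.1]{OJ}, concerns positive feedback between two CCW systems. Under hypotheses on the plant, the slopes and the gain, it shows that the trajectories are bounded and approach an invariant set. In this paper the three hypotheses are replaced by conditions that are necessary as well as sufficient, in the senses described below, and the conclusion is strengthened. Table \ref{tab} gives a summary.

\begin{table}[h]
\caption{Hypotheses and conclusion for the positive feedback loop}\label{tab}
\centering
\begin{tabular}{|l|l|l|}\hline
 & \cite[Theorem 4.1]{OJ} & This paper\\ \hline
Plant & $CB>0$ and matrix inequalities & $A$ Hurwitz and frequency condition \eqref{damped}\\
Slopes & $f_1,f_2\ge0$, bounds on both sides of the graph of $f_{an}$ & inequality \eqref{S} on the graph only\\
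Gain & $f_{an}$ in the sector $[0,\xi]$, $\xi G(0)<1$ & energy barrier \eqref{B}\\
Limit & an invariant set & one equilibrium, with finite length\\ \hline
\end{tabular}
\end{table}

Theorem \ref{conv} identifies the Duhem operators for which every bounded trajectory converges, whatever the damped plant and the constant offset in the loop. The condition is that $f_1-f_2$ never passes from positive to negative along an ascending branch. No anhysteresis function is needed. By Theorem \ref{char}, the same condition is equivalent to \eqref{ccw} on bounded sets. A motivating example is the piezo-actuated stage
\begin{equation}\label{stage}
m\ddot y+d\dot y+ky=\Phi(y+r),\qquad m,d,k>0,
\end{equation}
with a Coleman--Hodgdon operator \cite{CH}. Here $CB=0$ and the slopes change sign, so \cite[Theorem 4.1]{OJ} does not apply.

Theorems \ref{bound} and \ref{main} determine the admissible gain for each individual operator with a strict anhysteresis function. If the branches heading towards the graph of $f_{an}$ reach it, the result reads as follows. Convergence, with bounds that are uniform over the stable damped plants with $G(0)\le g$, holds for every offset $r$ if and only if
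\[
f_1(f_{an}(v),v)\le f_{an}'(v)\ \text{ a.e.},\qquad
\limsup_{v\to\pm\infty}\Big[\frac{(v-r)^2}{2g}-\int_0^vf_{an}(s)\dd s\Big]=\infty\ \text{ for all } r.
\]
Theorem \ref{cw} transfers the results to CW operators in negative feedback. Theorem \ref{plant} shows that the class of plants cannot be enlarged if all admissible operators, including the memoryless ones, are to be covered. Section VII gives examples.

Among related results, the criteria of \cite{BY,PHH,LR} use bounds on the slope or incremental gain of the hysteresis. In return they admit plants that are not CCW, and \cite{BY} also addresses convergence to a point. For negative imaginary plants \cite{LP}, memoryless feedback is studied in \cite{DPS,SM}, and converse theorems for linear feedback in \cite{KZL}. Milehins and Marghitu \cite{MM} prove convergence to a point for a class of Duhem-type oscillators with one degree of freedom, which may be undamped. Our convergence theorem allows any plant order and assumes no slope bound. It is close in spirit to \cite{HR}, but the vector field here is generally not differentiable at its equilibria.

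\section{Preliminaries}
Throughout, $\bP$ is a minimal single-input single-output system
\begin{equation}\label{P}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n .
\end{equation}
We write $G=N/M$, with $N,M$ coprime and $M$ monic of degree $n$, and $Z=M/N$. We put $q_+=\max\{q,0\}$ and $q_-=\min\{q,0\}$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Counterclockwise linear systems}
\begin{definition}
The plant $\bP$ is \emph{damped} if
\begin{equation}\label{damped}
\frac{\im Z(j\nu)}{\nu}>0\quad\text{for every }\nu\ge0\text{ with }N(j\nu)\ne0,
\end{equation}
where the quotient at $\nu=0$ means $Z'(0)$. For $g>0$, the class $\cP(g)$ consists of the damped plants of any order with $A$ Hurwitz and $G(0)\le g$. A \emph{storage function} of $\bP$ is a positive definite quadratic form $V$ with $\dot V\le u\dot y$ along \eqref{P}.
\end{definition}

Suppose that a quadratic form $V$ satisfies $\dot V\le u\dot y$. The nonnegative function $(uC-\nabla V(x)^T)(Ax+Bu)$ vanishes where $Ax+Bu=0$, and so does its gradient. Since $[A\ B]$ has full row rank,
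\begin{equation}\label{grad}
\nabla V(x)=C^Tu\quad\text{whenever }Ax+Bu=0 .
\end{equation}
If $V$ is a storage function of $\bP\in\cP(g)$, it follows that $V(x)-uCx$ is minimal at $x=-A^{-1}Bu$, with value $-G(0)u^2/2$. Taking $u=Cx/g$ gives
\begin{equation}\label{dc}
V(x)\ge (Cx)^2/(2g).
\end{equation}

\begin{lemma}\label{qdf}
If $\bP$ is damped, there are a quadratic form $V$ and a matrix $R$ such that
\begin{equation}\label{bal}
\dot V=u\dot y-|R\dot x|^2
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(a)] For $k\in\R$, a solution of $\dot x=(A+kBC)x$ with $R\dot x=0$ on an interval is constant.
\item[(b)] If $u$ is continuous, $x$ is bounded on $\R$ and $R\dot x\equiv0$, then $y$ is constant.
\item[(c)] If $A$ is Hurwitz, then $V$ is positive definite.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We use the calculus of quadratic differential forms \cite{WT}. In controller form, $u=M(\partial)\ell$, $y=N(\partial)\ell$ and $x=(\ell,\dots,\ell^{(n-1)})$, where $\partial=\ddt$. The even polynomial $\nu^{-1}\im[M(j\nu)N(-j\nu)]$ has degree at most $2n-2$. It is nonnegative on $\R$ and can vanish there only if $N(j\nu)=0$. Hence it equals $2|h(j\nu)|^2$ for a real polynomial $h\ne0$ of degree at most $n-1$ with no zeros in $\re s>0$. Define $R$ by $R\dot x=(h(\partial)\dot\ell,\,h(-\partial)\dot\ell)$. The symmetric polynomial
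\[
\tfrac12\big[M(s)\,tN(t)+M(t)\,sN(s)\big]-st\big[h(s)h(t)+h(-s)h(-t)\big]
\]
vanishes for $t=-s$, so it equals $(s+t)\sum_{i,k<n}V_{ik}s^it^k$. Replacing each $s^it^k$ by $\ell^{(i)}\ell^{(k)}$ gives \eqref{bal}.

Let $h_0$ be the greatest common divisor of $h(s)$ and $h(-s)$. Its zeros are imaginary, and so they are zeros of $N$. If $R\dot x=0$ on an interval, then $\ell$ is smooth there and $h_0(\partial)\dot\ell=0$. In (a) we also have $(M-kN)(\partial)\dot\ell=0$. As $h_0$ and $M-kN$ are coprime, $\dot\ell=0$. In (b), $\ell$ is a bounded exponential polynomial, hence a constant plus sinusoids annihilated by $N(\partial)$. For (c), take $u=0$. Then $V(x(0))=\int_0^\infty|R\dot x|^2\dd t$, and (a) applies with $k=0$.
\end{IEEEproof}

\subsection{Dynamics near a reversal of the output}
Near an equilibrium of the loop, the velocity $z=\dot x$ almost obeys a piecewise linear equation. The next lemma says that $|z|$ grows exponentially in at least one time direction away from any instant at which $\dot y=0$.

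\begin{lemma}\label{turn}
Let $\bP$ be damped and let $\varphi(q)=k_1q_++k_2q_-$ with $k_1,k_2\in\R$. There are $\delta,\eta,K>0$ with the following property. Suppose that $z$ is $C^1$ on an interval $J$, that
\[
|\dot z-Az-B\varphi(Cz)|\le\delta|z|\quad\text{on }J,
\]
and that $Cz(t_0)=0$ for some $t_0\in J$. Then at least one of the following holds:
\begin{align}
|z(s)|&\le Ke^{-\eta(t-s)}|z(t)|\quad\text{for all }t_0\le s\le t\text{ in }J,\label{fwd}\\
|z(t)|&\le Ke^{-\eta(t-s)}|z(s)|\quad\text{for all }s\le t\le t_0\text{ in }J.\label{bwd}
\end{align}
\end{lemma}
\begin{IEEEproof}
Consider first the equation $\dot z=Az+B\varphi(Cz)$. Its time-one map $T$ is Lipschitz and positively homogeneous. Let $\cE$ be its closed cone of equilibria and put $\rho(z)=\operatorname{dist}(z,\cE)\le|z|$. By observability, $Ce\ne0$ for $e\in\cE\setminus\{0\}$. Hence
\begin{equation}\label{kerC}
|z|\le c\rho(z)\quad\text{if }Cz=0.
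\end{equation}
Let $L(z)=V(z)-\frac12Cz\,\varphi(Cz)$, with $V$ from Lemma \ref{qdf}, so that $\dot L=-|R\dot z|^2$. The gradient of $L$ is Lipschitz and vanishes on $\cE$ by \eqref{grad}. By homogeneity $L$ also vanishes on $\cE$. Therefore
\begin{equation}\label{up}
|L(z)|\le c\rho(z)^2,\qquad |Tz-z|\le c\rho(z).
\end{equation}
We claim that, for some $\kappa>0$,
\begin{equation}\label{low}
L(z)-L(Tz)\ge\kappa\rho(z)^2 .
\end{equation}
Every solution satisfies one of the equations $\dot z=A_iz$, where $A_i=A+k_iBC$, on some subinterval of $[0,1]$. By Lemma \ref{qdf}(a) and uniqueness, the left side of \eqref{low} is thus positive off $\cE$. Now let $e\in\cE$ be a unit vector. For solutions starting near $e$, the sign of $Cz$ is constant on $[0,1]$. So, near $e$, the left side is a positive semidefinite quadratic form, with null space $\ker A_i$ by Lemma \ref{qdf}(a). The points of $\ker A_i$ near $e$ belong to $\cE$, which gives \eqref{low} near $e$. Compactness of the unit sphere and homogeneity prove the claim.

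For the perturbed equation we use invariant cones. Put $L_\pm=L\pm\mu|z|^2$ and $\delta=\mu^2$, with $\mu\in(0,1)$ small. The constants $c$ will not depend on $\mu$. On a time interval of length at most one, $|z|$ changes by at most a fixed factor. If $a=z(t)$ and $b=z(t+1)$, then $|b-Ta|\le c\delta|a|$ by Gronwall's inequality. Hence
\begin{equation}\label{pert}
L(b)\le L(a)-\kappa\rho(a)^2+c\delta|a|^2,\qquad |b-a|+\rho(b)\le c\rho(a)+c\delta|a|.
\end{equation}
Suppose that $L_+(a)\le0$ or $L_-(b)\ge0$. For small $\mu$, \eqref{up} and \eqref{pert} give $\sqrt\mu\,|a|\le c\rho(a)$, and then
\begin{equation}\label{step}
L_\pm(b)-L_\pm(a)\le-(\kappa-c\sqrt\mu)\rho(a)^2\le-\mu|a|^2/c .
\end{equation}

If $t_0+1\notin J$, then \eqref{fwd} is immediate. Otherwise \eqref{kerC} and \eqref{pert} give $L_+(z(t_0+1))\le L_-(z(t_0))$ for small $\mu$. So either $L_+(z(t_0+1))\le0$ or $L_-(z(t_0))\ge0$. In the first case put $z_i=z(t_0+1+i)$ and $e_i=-L_+(z_i)$. In the second put $z_i=z(t_0-i)$ and $e_i=L_-(z_i)$. Induction with \eqref{step} shows that, as long as the times stay in $J$,
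\[
0\le e_i\le c|z_i|^2,\qquad e_{i+1}\ge e_i+\mu|z_i|^2/c .
\]
Thus $\mu|z_i|^2/c\le e_{i+1}\le c(1+\mu/c^2)^{i+1-k}|z_k|^2$ for $k>i$. This yields \eqref{fwd} in the first case and \eqref{bwd} in the second.
\end{IEEEproof}

\section{Duhem hysteresis operator}
The operator $\Phi$ assigns to a locally absolutely continuous input $v$ and an initial value $\gamma(0)$ the solution of
\begin{equation}\label{duhem}
\dot\gamma=f_1(\gamma,v)\dot v_++f_2(\gamma,v)\dot v_- .
\end{equation}
We assume throughout that $f_1,f_2:\R^2\to\R$ are locally Lipschitz, and that for each compact interval $I$ there is $\lambda>0$ with
\begin{equation}\label{growth}
\gamma f_1(\gamma,v)\le\lambda(1+\gamma^2),\qquad-\gamma f_2(\gamma,v)\le\lambda(1+\gamma^2)\qquad(\gamma\in\R,\ v\in I).
\end{equation}
This ensures global solutions. It follows from the usual existence condition \cite[(15)]{OJ} with locally bounded coefficients.

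Put $\Delta=f_1-f_2$. For $p=(\gamma,v)$, the \emph{ascending branch} $\omega_1(\cdot\,;p)$ solves $\omega'=f_1(\omega,s)$ on $[v,\infty)$, and the \emph{descending branch} $\omega_2(\cdot\,;p)$ solves $\omega'=f_2(\omega,s)$ on $(-\infty,v]$. Both start from $\omega(v)=\gamma$.

\subsection{Characterization of the CCW property}
The relevant condition is
\begin{equation}\label{O}
\text{no ascending branch }\omega_1\text{ has }\Delta(\omega_1(s),s)>0>\Delta(\omega_1(s'),s')\text{ with }s<s'.\tag{O}
\end{equation}

We use the ascending branches as coordinates on a box $\mathcal K=(-\Gamma,\Gamma)\times[\alpha,\beta]$. By \eqref{growth}, those that start in $\mathcal K$ have a common bound $\Gamma'$ up to $s=\beta$. Truncate the first argument of $f_1$ at $\pm\Gamma'$, and let $w(\cdot,\theta)$ solve the truncated equation on $[\alpha,\beta]$ with $w(\alpha,\theta)=\theta$. The maps $w(s,\cdot)$ are increasing and bi-Lipschitz, uniformly in $s$. For $p=(\gamma,v)\in\mathcal K$, define $\zeta(p)$ by $w(v,\zeta(p))=\gamma$. Then $\zeta$ is Lipschitz, and $\omega_1(s;p)=w(s,\zeta(p))$ for $v\le s\le\beta$.

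\begin{lemma}\label{chain}
Let $U(\theta,v)$ be locally Lipschitz with $\partial_vU$ continuous. Suppose that, for every $p=(\gamma,v)\in\mathcal K$, the function $\theta\mapsto\Delta(p)U(\theta,v)$ is nonincreasing near $\zeta(p)$. Then $\ddt U(\zeta,v)\le\partial_vU(\zeta,v)\,\dot v$ a.e.\ along every trajectory of \eqref{duhem} in $\mathcal K$.
\end{lemma}
\begin{IEEEproof}
At almost every $t$, as $h\downarrow0$,
\[
\gamma(t+h)-w(v(t+h),\zeta(t))=(\dot\gamma-f_1\dot v)h+o(h)=\Delta\,|\dot v_-|\,h+o(h).
\]
So $\zeta(t+h)-\zeta(t)$ is $o(h)$ if $\Delta\dot v_-=0$, and otherwise has the sign of $\Delta$ for small $h$. In both cases $U(\zeta(t+h),v(t))-U(\zeta(t),v(t))\le o(h)$. The remaining increment, in the variable $v$, is $\partial_vU\,\dot v\,h+o(h)$.
\end{IEEEproof}

\begin{theorem}\label{char}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{O} holds.
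\item[(ii)] On every box there is a Lipschitz function $H\ge0$ that satisfies \eqref{ccw} a.e.\ along all trajectories in the box.
\item[(iii)] Every bounded trajectory of \eqref{duhem} satisfies $\sup_{T}\int_0^T\gamma\dot v\dd t<\infty$.
\item[(iv)] There is no \emph{CW loop}, that is, no ascending branch $\omega_1$ and descending branch $\omega_2$ that agree at the ends of an interval $[\alpha,\beta]$, $\alpha<\beta$, and satisfy $\omega_1>\omega_2$ inside it.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i)$\Rightarrow$(ii). Define the lower semicontinuous function
\[
\sigma(\theta)=\sup\big(\{\alpha\}\cup\{s\in[\alpha,\beta]:|w(s,\theta)|<\Gamma,\ \Delta(w(s,\theta),s)<0\}\big).
\]
Let $(w(v,\theta),v)\in\mathcal K$. If $\Delta<0$ at this point, then $\sigma(\theta)\ge v$. If $\Delta>0$, then $\sigma(\theta)\le v$ by \eqref{O}. The derivative $\partial_\theta w$ exists a.e.\ and is bounded and nonnegative. Hence
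\[
U(\zeta,v)=-\int_\alpha^vw(s,0)\dd s+\int_0^\zeta\!\int_v^{\sigma(\theta)}\partial_\theta w(s,\theta)\dd s\dd\theta
\]
satisfies the hypotheses of Lemma \ref{chain}, with $\partial_vU=-w(v,\zeta)$ by Fubini's theorem. So $\dot U\le-\gamma\dot v$, and we take $H=U+\gamma v+\text{const}$.

(ii)$\Rightarrow$(iii). Integrate \eqref{ccw} and use $\gamma\dot v=\ddt(\gamma v)-v\dot\gamma$.

(iii)$\Rightarrow$(iv). Each circuit of a CW loop adds $\int_\alpha^\beta(\omega_1-\omega_2)\dd s>0$ to the integral in (iii).

(iv)$\Rightarrow$(i). Suppose that $\omega_1$ violates \eqref{O} at $s<s'$. The descending branch $\omega_2$ from $(\omega_1(s'),s')$ lies below $\omega_1$ just to the left of $s'$. If it meets $\omega_1$ in $[s,s')$, we have a CW loop. If not, continue the solution of $\omega'=f_2(\omega,\cdot)$ through $(\omega_1(s),s)$ to the right. It starts below $\omega_1$, and by uniqueness it stays strictly above $\omega_2$. It therefore meets $\omega_1$ before $s'$, which again gives a CW loop.
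\end{IEEEproof}

\subsection{Duhem operator with an anhysteresis function}
\begin{definition}
A locally Lipschitz function $f_{an}:\R\to\R$ is an \emph{anhysteresis function} of $\Phi$ if $(\gamma-f_{an}(v))\Delta(\gamma,v)\le0$ on $\R^2$. It is \emph{strict} if equality holds only for $\gamma=f_{an}(v)$.
\end{definition}

By continuity, $\Delta=0$ on the graph of $f_{an}$. Consider the condition
\begin{equation}\label{S}
f_1(f_{an}(v),v)\le f_{an}'(v)\quad\text{for almost every }v.\tag{S}
\end{equation}
By the comparison principle, \eqref{S} holds exactly when every ascending branch that starts on or below the graph stays on or below it. Hence \eqref{S} implies \eqref{O}. Conversely, if $f_{an}$ is strict, then \eqref{O} forbids a branch to pass from below the graph to above it. Continuous dependence extends this to branches that start on the graph. Thus \emph{for a strict anhysteresis function, \eqref{S} and \eqref{O} are equivalent}.

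For $p=(\gamma,v)$ and $\alpha\le v\le\beta$, define
\[
S_1(p;\beta)=\int_v^\beta\big(\omega_1(s;p)-f_{an}(s)\big)_+\dd s,\qquad
S_2(p;\alpha)=\int_\alpha^v\big(f_{an}(s)-\omega_2(s;p)\big)_+\dd s .
\]
These are truncated versions of the area in the storage function of \cite{JOA}. They remain finite when a branch never meets the graph. The reflection $(\gamma,v)\mapsto(-\gamma,-v)$ preserves \eqref{growth} and \eqref{S}, with anhysteresis function $-f_{an}(-v)$. It exchanges the two kinds of branch, and so exchanges $S_1$ and $S_2$.

\begin{proposition}\label{stor}
Let $\Phi$ have an anhysteresis function, and consider a trajectory $p=(\gamma,v)$ with $v(t)\in[\alpha,\beta]$.
\begin{itemize}
\item[(a)] $|\gamma(t)|$ is bounded in terms of $\Phi$, $\alpha$, $\beta$ and a bound on $|\gamma(0)|$.
\item[(b)] If \eqref{S} holds, then $\ddt[S_1(p;\beta)+S_2(p;\alpha)]\le(f_{an}(v)-\gamma)\dot v$ a.e.
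\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) Take $\Gamma>\max\{1,|\gamma(0)|,\max_{[\alpha,\beta]}|f_{an}|\}$ and put $f=\min\{\max\{f_1,0\},f_2\}$. For $\gamma\ge\Gamma$ we have $f_1\le f\le f_2$, so $\dot\gamma\le f(\gamma,v)\dot v$. Also $|f|\le2\lambda\gamma$ there, by \eqref{growth}. The solution of $b'=f(b,s)$ with $b(\alpha)=\Gamma e^{2\lambda(\beta-\alpha)}$ therefore exists on $[\alpha,\beta]$ and takes values in $[\Gamma,\Gamma e^{4\lambda(\beta-\alpha)}]$. On a compact time interval, $\ddt(\gamma-b(v))\le c|\dot v|(\gamma-b(v))$ whenever $\gamma>b(v)$. Gronwall's inequality gives $\gamma\le b(v)$. The lower bound follows by reflection.

(b) Apply Lemma \ref{chain} to $U(\theta,v)=\int_v^\beta(w(s,\theta)-f_{an}(s))_+\dd s$, which is nondecreasing in $\theta$. If $\Delta(p)>0$, then $p$ is strictly below the graph, and \eqref{S} gives $U(\theta,v)=0$ for $\theta$ near $\zeta(p)$. So the lemma applies and yields $\dot S_1\le-(\gamma-f_{an}(v))_+\dot v$. By reflection, $\dot S_2\le(f_{an}(v)-\gamma)_+\dot v$. Add the two inequalities.
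\end{IEEEproof}

\section{Linear system with CCW Duhem hysteresis}
We now close the loop with positive feedback and a constant offset $r\in\R$:
\begin{equation}\label{loop}
\left.\begin{array}{rl}
\bP:&\dot x=Ax+Bu,\quad y=Cx,\\
\mathbf\Phi:&\dot\gamma=f_1(\gamma,v)\dot v_++f_2(\gamma,v)\dot v_-,\\
&u=\gamma,\quad v=y+r .
\end{array}\right\}
\end{equation}
This is a locally Lipschitz differential equation for $X=(x,\gamma)$. Its equilibria form the line $Ax+B\gamma=0$. The loop in \cite{OJ} has $r=0$.

\begin{theorem}\label{conv}
\begin{itemize}
\item[(a)] Suppose that \eqref{O} holds and $\bP$ is damped. Then every bounded trajectory of \eqref{loop} satisfies $\int_0^\infty|\dot X|\dd t<\infty$ and converges to an equilibrium. The convergence is exponential unless $v$ is eventually strictly monotone and the corresponding slope $f_i$ equals $Z(0)$ at the limit.
\item[(b)] Suppose that \eqref{O} fails. Then for every $g>0$ there are a second-order plant in $\cP(g)$ and an offset $r$ for which \eqref{loop} has a nonconstant periodic trajectory.
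\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Put $z=\dot x$. By \eqref{bal} and Theorem \ref{char}(iii), $\int_0^\infty|Rz|^2\dd t<\infty$. Since $z$ is Lipschitz in $t$, we get $Rz\to0$. By Lemma \ref{qdf}(b), $y$ is constant on every complete orbit in the limit set. On such an orbit $\gamma$ is then constant too, and observability gives $\dot x=0$. So the limit set consists of equilibria, and $z(t)\to0$. Moreover, $|\dot X|\le c|z|$ and
\begin{equation}\label{vel}
\dot z=Az+B\big[f_1(\gamma,v)(Cz)_++f_2(\gamma,v)(Cz)_-\big].
\end{equation}

Suppose first that $\dot y=Cz$ has no zeros for large $t$. Then $y$ is bounded and eventually monotone, so $\dot y$ and $\dot\gamma$ are integrable. Choose $K_0$ with $A-K_0C$ Hurwitz. The equation $\dot z=(A-K_0C)z+K_0\dot y+B\dot\gamma$ shows that $z$ is integrable, so $X$ has finite length. For large $t$, \eqref{vel} reads $\dot z=(A+k(t)BC)z$, where $k(t)$ tends to the limiting slope $k$. If $Z(0)\ne k$, then $A+kBC$ has no imaginary eigenvalue, by \eqref{damped}. A bounded solution of a linear equation whose matrix tends to such a limit decays exponentially \cite{Cop}.

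Suppose next that $Cz(t_j)=0$ with $t_j\to\infty$. We may assume that $X(t_j)\to X^*$. Let $k_1,k_2$ be the slopes at $X^*$. By \eqref{vel}, there is a closed ball with centre $X^*$ and radius $\varrho>0$ in which $z$ satisfies the hypothesis of Lemma \ref{turn}.

Assume that $X$ lies outside this ball at arbitrarily large times. For large $j$, let $[a_j,b_j]$ be the largest interval containing $t_j$ on which $X$ stays in the ball. Then $a_j\to\infty$, and $X$ has length at least $\varrho/2$ on each of $[a_j,t_j]$ and $[t_j,b_j]$. By Lemma \ref{turn}, one of these two lengths is at most $cK\eta^{-1}(|z(a_j)|+|z(b_j)|)$. This tends to zero, a contradiction.

So $X$ stays in the ball on some interval $[T,\infty)$. Apply the lemma on this interval with $t_0=t_j$. If \eqref{fwd} holds for some $j$, then $z(t_j)=0$ because $z$ is bounded, and $X$ is an equilibrium. Otherwise \eqref{bwd} holds for all large $j$, so $|z(t)|\le Ke^{-\eta(t-T)}|z(T)|$ for all $t\ge T$.

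(b) Theorem \ref{char} provides a CW loop $\omega_1,\omega_2$ over some $[\alpha,\beta]$. Extend both functions from this interval to $C^1$ functions on $\R$, and consider
\begin{equation}\label{stroke}
\ddot v+d\dot v+v-r=\varepsilon\omega_i(v),\qquad i=1,2.
\end{equation}
Start at rest at $\alpha$ for $i=1$ and at $\beta$ for $i=2$. Let $Y_i(d,r,\varepsilon)$ be the value of $v$ at the first positive zero of $\dot v$. These functions are $C^1$ near $(0,(\alpha+\beta)/2,0)$, because $\ddot v\ne0$ at both ends of each stroke. For $\varepsilon=0$,
\[
Y_1=r+(r-\alpha)e^{-\pi d/\sqrt{4-d^2}},\qquad Y_2=r-(\beta-r)e^{-\pi d/\sqrt{4-d^2}} .
\]
At the base point $(Y_1,Y_2)=(\beta,\alpha)$, and the Jacobian determinant in $(d,r)$ is $-\pi(\beta-\alpha)\ne0$. For each small $\varepsilon>0$, the implicit function theorem gives $d$ and $r$ with $(Y_1,Y_2)=(\beta,\alpha)$. The two strokes then form a periodic trajectory of \eqref{loop} with $G(s)=\varepsilon/(s^2+ds+1)$. Multiplying \eqref{stroke} by $\dot v$ and integrating over a period gives
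\[
d\oint\dot v^2\dd t=\varepsilon\int_\alpha^\beta(\omega_1-\omega_2)\dd s>0 .
\]
Hence $d>0$, and the plant belongs to $\cP(g)$ when $\varepsilon\le g$.
\end{IEEEproof}

We turn to boundedness. An energy argument such as that of \cite{OJ} gives bounds that depend on the plant only through its gain and its initial energy. We characterize boundedness of this kind.

\begin{definition}
Fix $\Phi$, $g>0$ and $r$. The loop is \emph{uniformly bounded over $\cP(g)$} if for each $E>0$ there is $E'$ with the following property. For every $\bP\in\cP(g)$ and every storage function $V$ of $\bP$, each trajectory with $V(x(0))+|\gamma(0)|\le E$ exists and satisfies $V(x(t))+|\gamma(t)|\le E'$ for all $t\ge0$.
\end{definition}

Let $F(v)=\int_0^vf_{an}(s)\dd s$ and $\Pi(v)=(v-r)^2/(2g)-F(v)$. The \emph{barrier condition} is that, for every $p\in\R^2$,
\begin{equation}\label{B}
\limsup_{\beta\to\infty}\,[\Pi(\beta)-S_1(p;\beta)]=\infty,\qquad
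\limsup_{\alpha\to-\infty}\,[\Pi(\alpha)-S_2(p;\alpha)]=\infty.\tag{B}
\end{equation}
If $S_1(p;\cdot)$ and $S_2(p;\cdot)$ are bounded for each $p$, it reduces to $\limsup\Pi=\infty$ at both ends of the line. Under \eqref{S}, this is the case when ascending branches from above the graph and descending branches from below it reach the graph.

\begin{theorem}\label{bound}
Let $\Phi$ have an anhysteresis function satisfying \eqref{S}, and fix $g>0$ and $r$. If \eqref{B} holds, the loop is uniformly bounded over $\cP(g)$. If $f_{an}$ is strict and \eqref{B} fails, uniform boundedness fails already among the plants of order at most four.
\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency.} Fix $E$. By \eqref{dc}, the initial points $p_0=(\gamma(0),v(0))$ lie in a compact set $\mathcal K_0$, and $V(x(0))-F(v(0))\le E_1$, where $\mathcal K_0$ and $E_1$ do not depend on the plant. For large $s$, the ascending branches from $\mathcal K_0$ lie below a single ascending branch. So \eqref{B} allows us to choose first $\beta$ and then $\alpha$, with $\mathcal K_0\subset\R\times(\alpha,\beta)$, such that
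\[
\Pi(\beta)>E_2:=E_1+\sup_{p\in\mathcal K_0}S_1(p;\beta),\qquad\Pi(\alpha)>E_2 .
\]
Suppose that $p_0$ lies on or above the graph, so that $S_2(p_0;\alpha)=0$. By Proposition \ref{stor}(b), the function
\[
H_{cl}=V(x)-F(v)+S_1(p;\beta)+S_2(p;\alpha)
\]
is nonincreasing while $v\in[\alpha,\beta]$. By \eqref{dc}, $\Pi(v)\le H_{cl}\le E_2$, so $v$ never reaches $\alpha$ or $\beta$. Consequently $V\le E_2+\max_{[\alpha,\beta]}F$, and Proposition \ref{stor}(a) bounds $\gamma$. In particular the solution is global. Initial points below the graph are handled by reflection.

\emph{Necessity.} After a reflection if needed, $\Pi(\beta)-S_1(p;\beta)$ is bounded above on $[v_0,\infty)$ for some $p=(\gamma_0,v_0)$. If $\omega_1(\cdot\,;p)>f_{an}$ on this interval, put $a=\omega_1(\cdot\,;p)$. Otherwise $S_1(p;\cdot)$ is bounded by \eqref{S}, and we put $a=f_{an}$. In both cases $(v-r)^2/(2g)-\int_{v_0}^va(s)\dd s$ is bounded above on $[v_0,\infty)$. By conservation of energy, there is $w_0>0$ for which the solution of
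\begin{equation}\label{escape}
\ddot{\bar y}+\bar y=g\,a(\bar y+r),\qquad\bar y(0)=v_0-r,\quad\dot{\bar y}(0)=w_0
\end{equation}
has $\dot{\bar y}\ge1$ for all $t\ge0$. In view of \eqref{dc}, it suffices to approximate $\bar y$ on each interval $[0,T]$ by outputs of loops with $\bP\in\cP(g)$, with $\gamma(0)=a(v_0)$, and with $V(x(0))$ bounded independently of $T$.

If $a=\omega_1(\cdot\,;p)$, take $\ddot y+d\dot y+y=gu$ and $V=(\dot y^2+y^2)/(2g)$. For $d=0$ the output is $\bar y$, so a small $d>0$ gives the approximation.

If $a=f_{an}$, we use the classical fact that a superposed oscillation drives a hysteretic material towards its anhysteretic curve (compare \cite{CH}). A fast mode of the plant will supply this oscillation with bounded energy. Let $y=y_1+y_2$, where
\begin{equation}\label{two}
\ddot y_1+d\dot y_1+y_1=g_1u,\qquad\ddot y_2+d\dot y_2+\nu^2y_2=\Lambda^2u,\qquad g_1=g-\Lambda^2/\nu^2 .
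\end{equation}
For $d,\Lambda>0$, $\nu>1$ and $g_1\ge g/2$, this plant is minimal and belongs to $\cP(g)$. It has the storage function
\[
V=\frac{\dot y_1^2+y_1^2}{2g_1}+\frac{\dot y_2^2+\nu^2y_2^2}{2\Lambda^2}.
\]
Give $y_1$ the initial data of \eqref{escape}, and put $y_2(0)=0$ and $\dot y_2(0)=\Lambda$. Then $V(x(0))\le(w_0^2+(v_0-r)^2)/g+\frac12$ for all these parameters.

First let $d=0$ and fix $\Lambda$. The variable $\chi=e^{-j\nu t}(\dot y_2+j\nu y_2)$ satisfies
\[
\dot\chi=\Lambda^2e^{-j\nu t}\gamma,\qquad y_2=\nu^{-1}\im(\chi e^{j\nu t}),\qquad\dot y_2=\re(\chi e^{j\nu t}).
\]
So $Y=(y_1,\dot y_1,\gamma,\chi)$ obeys $\dot Y=\mathcal F(Y,\nu t)+O(1/\nu)$ on compact sets. Here $\mathcal F$ is locally Lipschitz and is periodic in its second argument. By the first-order averaging theorem \cite[Chapter 2]{SVM}, $Y$ converges as $\nu\to\infty$ to the solution of the averaged equation, uniformly on each compact interval on which that solution exists. The averaged equation has $\chi\equiv\Lambda$, $v=y_1+r$ and
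\begin{equation}\label{avg}
\ddot y_1+y_1=g\gamma,\qquad
\dot\gamma=\frac{f_1+f_2}2\,\dot y_1+\frac\Delta{4\pi}\int_0^{2\pi}|\dot y_1+\Lambda\cos\tau|\dd\tau .
\end{equation}
The integral is convex and even in $\dot y_1$, so it is at least $4\Lambda$.

Put $e=\gamma-f_{an}(v)$ in \eqref{avg}, so that $e(0)=0$. As long as $t\le T$, $|e|\le1$ and $(y_1,\dot y_1)$ is within distance one of $(\bar y,\dot{\bar y})$, we have
\[
\ddt|e|\le c_T-(\Lambda/\pi)|\Delta(\gamma,v)|\quad\text{a.e.},
\]
with $c_T$ independent of $\Lambda$. Let $0<\varepsilon<1$. By strictness, $|\Delta|$ has a positive minimum on the part of this compact region where $|e|\ge\varepsilon$. Hence $|e|\le\varepsilon$ for large $\Lambda$. Gronwall's inequality then keeps $(y_1,\dot y_1)$ within $c_T'\varepsilon$ of $(\bar y,\dot{\bar y})$. For small $\varepsilon$ the solution cannot leave the region, so these estimates hold on all of $[0,T]$. We obtain the required approximation by choosing $\Lambda$ large, then $\nu$ large, and finally $d>0$ small.
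\end{IEEEproof}

Call $\Phi$ \emph{robustly stable at gain $g$} if, for every offset $r$, the loop is uniformly bounded over $\cP(g)$ and all its trajectories converge for every $\bP\in\cP(g)$. The main result follows.

\begin{theorem}\label{main}
Let $g>0$. An operator with a strict anhysteresis function is robustly stable at gain $g$ if and only if \eqref{S} holds and \eqref{B} holds for every $r$. These conditions are sufficient without strictness. When they hold, every trajectory of \eqref{loop} with $\bP\in\cP(g)$ has finite length.
\end{theorem}
\begin{IEEEproof}
Condition \eqref{S} implies \eqref{O}, so sufficiency and finite length follow from Theorems \ref{bound} and \ref{conv}(a). Conversely, robust stability gives \eqref{O} by Theorem \ref{conv}(b). Strictness then gives \eqref{S}, and Theorem \ref{bound} gives \eqref{B}.
\end{IEEEproof}

The necessity statements concern a class of plants. In particular, failure of \eqref{B} rules out a uniform bound, and we do not claim that it produces a single unbounded trajectory.

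We now check that \cite[Theorem 4.1]{OJ} is a special case. Its operator has $f_1,f_2\ge0$ and an increasing anhysteresis function in the sector $[0,\xi]$, understood to be $C^1$. For some $\epsilon>0$, it has $f_1<f_{an}'-\epsilon$ above the graph and $f_2<f_{an}'-\epsilon$ below it. As shown at the start of the proof in \cite{OJ}, the conditions on the plant give $\dot V\le u\dot y-\dot y^2/(CB)$, where $CB>0$, $V=\frac12x^TQx$ and $Q>\xi C^TC$.

\begin{proposition}
Under these hypotheses, $g:=G(0)\in(0,1/\xi)$ and $\bP\in\cP(g)$. Conditions \eqref{growth} and \eqref{S} hold, and \eqref{B} holds for every $r$.
\end{proposition}
\begin{IEEEproof}
Averaging the dissipation inequality along the motion $\ell=\cos\nu t$ gives $\im Z(j\nu)/\nu\ge1/(CB)$ wherever $N(j\nu)\neq0$, including $\nu=0$ by continuity. So $\bP$ is damped. Since $V$ is positive definite, $A$ has no eigenvalue in $\re s>0$. A nonzero imaginary eigenvalue would contradict \eqref{damped}, and $Ax=0$ implies $Qx=0$ by \eqref{grad}. Thus $A$ is Hurwitz. At $x=-A^{-1}B$, \eqref{grad} gives $g=x^TQx>\xi g^2$.

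The slope bounds give \eqref{growth} and, by continuity, \eqref{S}. The margin $\epsilon$ makes the relevant branches reach the graph, so $S_1(p;\cdot)$ and $S_2(p;\cdot)$ are bounded. Finally, $\Pi(v)\ge(v-r)^2/(2g)-\xi v^2/2\to\infty$ as $|v|\to\infty$.
\end{IEEEproof}

\section{Linear system with CW Duhem hysteresis}
Since no sign has been imposed on the slopes, negative feedback reduces to the previous section.

\begin{theorem}\label{cw}
Consider \eqref{loop} with $u=-\gamma$.
\begin{itemize}
\item[(a)] All bounded trajectories converge, for all damped plants and all offsets, if and only if $\Delta$ never passes from negative to positive along an ascending branch. They then have finite length.
\item[(b)] Let $\Phi$ have an anhysteresis function with $f_1(f_{an}(v),v)\ge f_{an}'(v)$ a.e. Suppose that $f_{an}$ and each ascending branch are bounded below as $v\to\infty$, and that $f_{an}$ and each descending branch are bounded above as $v\to-\infty$. Then, for all $g>0$ and $r$, the loop is uniformly bounded over $\cP(g)$, and every trajectory with $\bP\in\cP(g)$ converges with finite length.
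\end{itemize}
\end{theorem}
\begin{IEEEproof}
The signal $-\gamma$ is the output of the Duhem operator with slopes $-f_i(-\gamma,v)$, which also satisfies \eqref{growth}. For this operator, \eqref{O} is the condition in (a), so Theorem \ref{conv} applies. In (b), it has the anhysteresis function $-f_{an}$ and satisfies \eqref{S}. The expressions in \eqref{B} are at least $(v-r)^2/(2g)-c(1+|v|)$, with $v=\beta$ or $v=\alpha$. Apply Theorem \ref{main}.
\end{IEEEproof}

The one-sided bounds in (b) are automatic for nonnegative slopes and a nondecreasing $f_{an}$, the setting of \cite[Theorem 5.1]{OJ}.

The other two interconnections in \cite{OJ} have direct feedthrough. Convergence and finite length in Theorem \ref{conv}(a) persist for $y=Cx+Du$, provided that $(A,B,C)$ is damped and $Df_1,Df_2<1$ everywhere. Indeed, with $\tilde v=v-D\gamma$ the loop takes the form \eqref{loop}, with slopes $f_i/(1-Df_i)$ evaluated at $(\gamma,\tilde v+D\gamma)$. On a bounded trajectory, $\int\gamma\dd\tilde v$ and $\int\gamma\dd v$ differ by a bounded amount. The proof used only an upper bound on this integral and the local Lipschitz property of the slopes.

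\section{Controller design}
When a linear controller is used with a hysteretic actuator or sensor, $\bP$ is the cascade of the process and the controller. As before, we assume that it is minimal and strictly proper. Let $\cD(g)$ be the class of operators with an anhysteresis function, not necessarily strict, that satisfy \eqref{S} and satisfy \eqref{B} for every $r$. If the designer knows only that $\Phi\in\cD(g)$, the requirement on the cascade is exactly the following.

\begin{theorem}\label{plant}
Let $g>0$. All trajectories of \eqref{loop} with $r=0$ converge for every $\Phi\in\cD(g)$ if and only if $\bP\in\cP(g)$.
\end{theorem}
\begin{IEEEproof}
Sufficiency is part of Theorem \ref{main}. For necessity, let $\varphi$ be smooth with $\varphi'$ equal to a constant less than $1/g$ for large $|v|$. The operator with $f_1=f_2=\varphi'(v)$ has outputs $\varphi(v)+\text{const}$. It belongs to $\cD(g)$ with $f_{an}=\varphi$, because $\Pi$ grows quadratically and $S_1,S_2$ grow at most linearly.

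\emph{Positive frequencies.} Take $\varphi(v)=kv$ with $k<1/g$. All solutions of $\dot x=(A+kBC)x+Bu_0$ converge for every constant $u_0$. By controllability, $A+kBC$ is Hurwitz. So $A$ is Hurwitz, and $Z$ omits $(-\infty,1/g)$ in $\re s\ge0$. If $Z(j\nu)=k\in\R$ for some $\nu>0$, then a function $\varphi$ equal to $kv$ near zero produces small periodic trajectories. Hence $\im Z(j\nu)\ne0$ for $\nu>0$, away from the poles of $Z$.

The principal argument of $Z$ is continuous on $\re s\ge0$ away from these poles. For large $\varrho$, it is zero at $s=\varrho$ and has a positive increment along the quarter circle to $j\varrho$, because $Z$ has a pole at infinity. Now descend the imaginary axis, passing each pole along a small semicircle to its right. The argument cannot vanish on the axis, and it has a positive increment along each semicircle. Thus \eqref{damped} holds for $\nu>0$. The dispersion formula $G(0)=-\frac2\pi\int_0^\infty\nu^{-1}\im G(j\nu)\dd\nu$ gives $G(0)>0$. Hence $k_0:=Z(0)\ge1/g$ and $Z'(0)\ge0$.

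\emph{Zero frequency.} It remains to exclude $Z'(0)=0$. In that case $M-k_0N=s^mM_0$ with $m\ge2$ and $M_0(0)\ne0$. For $k<k_0$, the polynomial $M-kN$ has no imaginary root, so it is Hurwitz by continuity from $k=0$. As $M_0$ has no imaginary root either, it is Hurwitz. Put $b=N(0)/M_0(0)$. As $k\uparrow k_0$, the $m$ small roots of $M-kN$ are asymptotic to the solutions of $s^m=-(k_0-k)b$. They can all lie in $\re s<0$ only if $m=2$ and $b>0$.

Let $\psi$ be smooth and odd, vanishing exactly on $[-1,1]$, with $0\le\psi'\le\kappa$ and with $\psi'=\kappa$ outside $[-2,2]$. Apply $u=k_0y-\psi(y)$. Put $q=bM_0(\partial)\ell$, and let $w$ be the spectral projection of $x$ onto the stable subspace of $A+k_0BC$. Then $(q,\dot q,w)$ are linear coordinates, and
\[
\ddot q=-b\psi(y),\qquad\dot w=A_sw-B_s\psi(y),\qquad|y-q|\le c(|\dot q|+|w|),
\]
with $A_s$ Hurwitz. The last bound holds because $y=q$ when $\ell$ is constant. Put $\sigma=|\dot q|+\kappa^{-1/2}|\psi(q)|$ and use a Lyapunov norm for $w$. While $|w|\le2\sigma$, and for $\kappa\le1$,
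\begin{equation}\label{cone}
|\psi(y)|+|\dot\sigma|\le c\sqrt\kappa\,\sigma,\qquad\ddt|w|\le-\eta|w|+c\sqrt\kappa\,\sigma\quad\text{a.e.},
\end{equation}
with $c,\eta>0$ independent of $\kappa$. For small $\kappa>0$, the trajectory from $(q,\dot q,w)=(0,1,0)$ therefore satisfies $|w|\le\sigma$ and $\sigma>0$ for all $t\ge0$.

This trajectory is bounded, since $u-(k_0-\kappa)y$ is bounded and $A+(k_0-\kappa)BC$ is Hurwitz. After $k_0v-\psi(v)$ is altered outside the range of $y$, it is a trajectory for an operator in $\cD(g)$. So it converges to an equilibrium, that is, $\dot q\to0$ and $q,y\to q_\infty\in[-1,1]$.

If $|q_\infty|<1$, then eventually $\psi(q)=\psi(y)=0$. Thus $\dot q=0$ and $\sigma=0$, a contradiction. If $q_\infty=1$, then eventually $\ddot q\le0$, so $\dot q\ge0$, $0<q\le1$ and $\dot q=\sigma>0$. By \eqref{cone},
\[
1-q(t)=\int_t^\infty\sigma(s)\dd s\ge\frac{\sigma(t)}{c\sqrt\kappa},
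\]
whereas $|y-q|\le c\sigma$. For small $\kappa$ this gives $0<y<1$ eventually. Then $\dot q$ is a positive constant, again a contradiction. The case $q_\infty=-1$ is symmetric. Hence $Z'(0)>0$ and $\bP\in\cP(g)$.
\end{IEEEproof}

\section{Examples}
In the formulas below, the upper sign gives $f_1$ and the lower sign gives $f_2$. Each operator satisfies \eqref{growth} and has a strict anhysteresis function, so Theorem \ref{main} applies.

\begin{example}
The Coleman--Hodgdon operator $f_{1,2}=a\pm C_\alpha(bv-\gamma)$, with $b,C_\alpha>0$, has $f_{an}(v)=bv$. Condition \eqref{S} reads $a\le b$. In that case $e=\omega_1-bs$ satisfies $e'\le-C_\alpha e$, so $S_1(p;\cdot)$ is bounded, and likewise $S_2(p;\cdot)$. The operator is therefore robustly stable at gain $g$ exactly when $a\le b$ and $bg<1$. In particular, every motion of the stage \eqref{stage} converges with finite length if $a\le b<k$.
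\end{example}

\begin{example}
For $f_{1,2}=\pm C_\alpha(\tanh(bv)-\gamma)$, with $b,C_\alpha>0$, the function $f_{an}(v)=\tanh(bv)$ satisfies \eqref{S}. It is bounded, and so is each branch. The operator is thus robustly stable at every gain. A sector condition would require $bg<1$.
\end{example}

\begin{example}
Let $f_{1,2}=\kappa(1\pm\tanh(bv-\gamma))$ with $0<\kappa<b$. This operator belongs to the class of \cite{OJ}, with $f_{an}(v)=bv$. It is robustly stable at gain $g$ exactly when $bg<1$. All its slopes lie in $(0,2\kappa)$, yet the threshold does not improve as $\kappa\to0$. The reason is that the fast mode in \eqref{two} lets the state follow the much steeper graph of $f_{an}$.
\end{example}

\section{Conclusions}
For Duhem operators in single-input single-output loops, convergence of bounded motions with all damped plants and offsets is decided by the order of the signs of $f_1-f_2$ along ascending branches. When this condition holds and the anhysteresis function is strict, an energy barrier decides whether the motions are bounded uniformly over the stable damped plants with a given gain bound. The proof of convergence to a point uses the fact that a scalar output either reverses infinitely often or is eventually monotone. Loops with several hysteretic elements would need a different argument.

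\end{document}
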